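# Beyond Blum–Gladyshev Noise: The Price of Unknown Noise Growth in Nonconvex Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonconvex stochastic methods can adapt to an unknown noise *level* at little cost. We show that adapting to unknown noise *growth* has a polynomial price, and we determine it. Suppose the gradient noise at distance $r$ from the initialization has $L^p$ norm at most $\sigma(r)$. We prove that every algorithm using $T$ samples has a radius $R$ such that, for all $\sigma$ and $p$ at once, its worst-case error is either of trivial order or at least of order
$$\varepsilon^\star_T(\sigma,p)+\frac{\Delta}{R}+\frac{\sigma(R)}{T^{1-1/p}}.$$
Here $\varepsilon_T^\star$ is the minimax error for known noise and $\Delta$ is the initial gap. A normalized method whose only inputs are $T$ and $R$ attains this bound with a polylogarithmic factor more samples. Under mean-square smoothness, it follows that any method with the optimal $\varepsilon^{-3}$ complexity for bounded variance needs $\varepsilon^{-6}$ samples under Blum–Gladyshev ($\mathsf{BG}$-0) noise, although $\varepsilon^{-4}$ is achievable with tuning. We also characterize the noise growth assumptions under which some algorithm converges, and show that none of them is weakest.

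## 1 Introduction

We consider the problem
$$\min_{x\in\mathbb R^d} f(x),\qquad f(x)=\mathbb E_\xi[f(x;\xi)],\tag{1}$$
with $f$ nonconvex and bounded below. From stochastic gradients, an algorithm must return $\widehat x$ with $\mathbb E\|\nabla f(\widehat x)\|\le\varepsilon$.

For smooth $f$, the optimal complexity is $\varepsilon^{-2}$ without noise and $\varepsilon^{-4}$ under bounded variance. Mean-square smoothness ($\mathsf{MSS}$) lowers the latter to $\varepsilon^{-3}$ [2, 7, 13, 16]. Adaptive methods essentially reach these rates without being told the noise level [3, 20, 27].

Bounded variance already fails for least squares. The $\mathsf{BG}$-0 model [5, 17] allows variance $G^2+B^2\|x-x^0\|^2$ and has been proposed as the weakest workable replacement [1]. Fazla et al. [14] proved that it raises the complexity to $\varepsilon^{-6}$, or $\varepsilon^{-4}$ under $\mathsf{MSS}$. Upadhyay, Fazla and Hashemi [25] attained these rates with normalized momentum ($\mathsf{NSGDM}$) and normalized STORM ($\mathsf{NSTORM}$), using schedules free of $B$ and $G$. However, their faster rates for $B=0$ and for $B=G=0$ use different schedules, so the user must still know how the noise grows.

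We ask what one algorithm can guarantee without that knowledge, and how far the growth assumption can be weakened.

**Why a Radius?** Start at $0$ and take the loss $\Delta(x-R)^2/R^2$. An error well below $\Delta/R$ requires an output near $R$. Now add $\frac12B\sqrt{2T}\,x^2$ to each sample with probability $1/(2T)$. This is a least squares problem with $\mathsf{BG}$-0 noise. With probability at least $1/2$, none of $T$ samples reveals the change, yet the gradient near $R$ has moved by about $BR/\sqrt T$. An accurate method must therefore return distant points, where rare events can hide a large gradient. Our main theorem shows that, up to logarithms, this is the only obstacle to adaptation.

### 1.1 Contributions

**Q1. Which guarantees can one algorithm have across all noise models?**

They form a one-parameter family indexed by a radius (Theorem 2). For every algorithm there is a radius at which our method, $\mathsf{NSELECT}$, is as good on every growth function and moment order simultaneously. The comparison loses a universal constant in error and a factor $\log^3T$ in samples.

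**Q2. Can variance reduction be optimal under both bounded variance and $\mathsf{BG}$-0?**

No. Errors $T^{-a}$ and $T^{-b}$ in the two models, with $a,b>0$, force $a+b\le1/2$. The tuned exponents are $1/3$ and $1/4$. They become compatible exactly when the noise has $p\ge12/5$ moments.

**Q3. When is adaptation free?**

Corollary 1 gives a necessary and sufficient condition on the exponents. Under smoothness and finite variance, one method attains the tuned exponent for every growth $r^q$ with $0\le q\le\bar q$ if and only if $\bar q\le\sqrt2$.

**Q4. What is the weakest viable variance assumption?**

There is none. A family of noise models admits a convergent algorithm if and only if one function dominates all of their growth rates (Theorem 3). Every such family can be strictly enlarged.

**Table 1.** Sample complexity under second-moment assumptions, omitting logarithms.

| Class | Method | No noise | Bounded variance | $\mathsf{BG}$-0 |
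|---|---|---|---|---|
| Smooth | Retuned for each column [14, 25] | $\varepsilon^{-2}$ | $\varepsilon^{-4}$ | $\varepsilon^{-6}$ |
| Smooth | $\mathsf{NSGDM}$, $\mathsf{BG}$-0 schedule [25] | $\varepsilon^{-6}$ | $\varepsilon^{-6}$ | $\varepsilon^{-6}$ |
| Smooth | **This paper**, $R=T^{1/3}$ | $\varepsilon^{-3}$ | $\varepsilon^{-4}$ | $\varepsilon^{-6}$ |
| $\mathsf{MSS}$ | Retuned for each column [14, 25] | $\varepsilon^{-2}$ | $\varepsilon^{-3}$ | $\varepsilon^{-4}$ |
| $\mathsf{MSS}$ | $\mathsf{NSTORM}$, $\mathsf{BG}$-0 schedule [25] | $\varepsilon^{-4}$ | $\varepsilon^{-4}$ | $\varepsilon^{-4}$ |
| $\mathsf{MSS}$ | **This paper**, $R=T^\rho$, $\frac14\le\rho\le\frac13$ | $\varepsilon^{-1/\rho}$ | $\varepsilon^{-1/\rho}$ | $\varepsilon^{-2/(1-2\rho)}$ |

**Note.** In the rows marked "This paper", no algorithm can improve one exponent without worsening another.

## 2 Related Work

**Distance-dependent noise.** Alacaoglu et al. [1] trace the history of $\mathsf{BG}$-0 and analyze convex problems. The closest works are [14, 25], which determine the nonconvex rates for a known regime. Wu [28] gives finite-horizon bounds for ordinary SGD under distance-dependent moments. Patel et al. [23] allow locally bounded moments, and their convergence theorem leaves open that the iterates diverge. Theorem 3 shows that no algorithm converges on every problem at that level of generality.

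**Adaptation and its limits.** Grid search with validation is an established route to parameter-free nonconvex methods [3, 21], and validation of several runs appears in [16]. Recent methods adapt to the oracle's regularity and moment order [19, 20]. In convex optimization, rare events obstruct adaptation when both the distance to a solution and the gradient scale are unknown [3, 8, 21]. In our lower bounds, the smoothness constant and the initial gap are known. The rare-event argument goes back to Bahadur and Savage [4]. Related trade-offs occur in estimation [6], online learning [10] and bandits [18].

**Techniques.** The analysis of a single normalized run follows [11, 12, 25]. Our selection rule is related in spirit to variance penalization [22], and its analysis uses Feige's inequality [15]. The known-noise lower bound in Appendix B.2 is an auxiliary result, included for completeness. It combines the chains of [2, 7] with the travel coordinate of [14]; see [24] for a related finite-sum lower bound.

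## 3 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\|X\|_p$ for the $L^p$ norm of $\|X\|$. The letters $c,C$ denote positive universal constants. Given $L,\Delta>0$ and $p\in(1,\infty]$, put
$$\ell=\sqrt{\Delta/L},\qquad \beta=1-1/p,\qquad \nu=\min\{\beta,1/2\}.$$

**Problem Formulation.** We assume $f(x^0)-\inf f\le\Delta$ in (1). An algorithm is defined in every dimension and may be randomized. In each round it chooses up to two points and receives their stochastic gradients for one fresh sample. Its output need not be a queried point. Our lower bounds allow it to know $L$, $\Delta$ and the number of rounds $T$.

**Assumption 1 (Noise model $(\sigma,p)$).** The oracle is unbiased, and for a nondecreasing $\sigma:[0,\infty)\to[0,\infty)$,
$$\|\nabla f(x;\xi)-\nabla f(x)\|_p\le\sigma(\|x-x^0\|)\qquad\text{for all }x.$$
The $\mathsf{BG}$-0 model is the case $p=2$ and $\sigma(r)^2=G^2+B^2r^2$.

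**Assumption 2 (Smoothness).** $\|\nabla f(y)-\nabla f(x)\|\le L\|y-x\|$.

**Assumption 3 (Mean-square smoothness).** $\|\nabla f(y;\xi)-\nabla f(x;\xi)\|_2\le L\|y-x\|$.

**Assumption 4 (Generalized smoothness).** Whenever $\|y-x\|\le\ell$,
$$\|\nabla f(y)-\nabla f(x)\|\le\big(L+\|\nabla f(x)\|/\ell\big)\|y-x\|.$$

Assumption 3 implies Assumption 2, which implies Assumption 4. Assumption 4 also covers the class $\mathcal L^*_{\rm sym}(\alpha)$ of [9], for $0<\alpha\le1$ and constants $L_0,L_1$. Indeed, $t^\alpha\le1+t$ and [9, Proposition 1] give
$$\|\nabla f(y)-\nabla f(x)\|\le(L_0+L_1+L_1\|\nabla f(x)\|)\,e^{L_1\|y-x\|}\|y-x\|,$$
so $L=2(L_0+L_1)+4L_1^2\Delta$ suffices.

**Problem classes.** Fix $L$ and $\Delta$. The class $\mathcal L(\sigma,p)$ contains all instances, in any dimension, satisfying Assumptions 1 and 2. The class $\mathsf{MSS}(\sigma,p)$ uses Assumptions 1 and 3. We consider the latter for $p\ge2$ and $\sigma(r)\le\sigma(0)+Lr$. For $p=2$ this growth restriction loses nothing, because Assumption 3 implies it for the noise.

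Every class contains the noiseless class $\mathcal P_0=\mathcal L(0,2)$. Since $\|\nabla f(x^0)\|\le\sqrt{2L\Delta}$, errors of order $\sqrt{L\Delta}$ are trivial, and we define
$$\operatorname{Risk}(\mathcal A,\mathcal P)=\min\Big\{\sqrt{L\Delta},\ \sup_{\text{instances in }\mathcal P}\mathbb E\|\nabla f(\widehat x)\|\Big\}.$$

**Tuned rates.** For $0<\varepsilon\le\sqrt{L\Delta}$, let
$$M(\varepsilon)=\max\Big\{1,\Big(\frac{\sigma(\Delta/\varepsilon)}{\varepsilon}\Big)^{1/\nu}\Big\},$$
$$\mathsf N_{\mathcal L}(\varepsilon)=\frac{L\Delta}{\varepsilon^2}M(\varepsilon),\qquad \mathsf N_{\mathsf{MSS}}(\varepsilon)=\max\Big\{\frac{L\Delta}{\varepsilon^2}\sqrt{M(\varepsilon)},\,M(\varepsilon)\Big\}.$$
Both functions $\mathsf N$ decrease in $\varepsilon$. Using the one that corresponds to $\mathcal P$, let $\varepsilon_T^\star(\mathcal P)$ be the infimum of those $\varepsilon$ with $\mathsf N(\varepsilon)\le T$, or $\sqrt{L\Delta}$ if there are none.

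## 4 Normalized Methods under Unknown Noise Growth

Fix an integer $n\ge2$. A *run* with radius $r$ and weight $\eta$ sets $\gamma=r/n$ and lets $v^0$ be the average of $n$ stochastic gradients at $x^0$. It takes steps $x^{k+1}=x^k-\gamma v^k/\|v^k\|$, with $0/0=0$, using one of the estimators
$$\begin{aligned}
\mathsf{NSGDM}:\quad v^{k+1}&=(1-\eta)v^k+\eta\nabla f(x^{k+1};\xi^{k+1}),\\
\mathsf{NSTORM}:\quad v^{k+1}&=\nabla f(x^{k+1};\xi^{k+1})+(1-\eta)\big(v^k-\nabla f(x^k;\xi^{k+1})\big).
\end{aligned}$$
It returns a uniform draw from $x^0,\dots,x^{n-1}$.

The method $\mathsf{NSELECT}(n,R)$ has three steps.

1. Perform both runs for every $r=2^{-i}R$ with $0\le i\le\lceil\log_2n\rceil+4$ and every $\eta=2^j/n\le1$ with $j\ge0$. This gives $J=O(\log^2n)$ candidates.
2. At each candidate $y$, draw $b=\lceil85\ln(2Jn)\rceil$ fresh batches of size $n$, with gradient averages $\bar g_1,\dots,\bar g_b$. Set $\operatorname{score}(y)=\frac1b\sum_i\|\bar g_i\|$.
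3. Return a candidate of least score.

It uses $O(n\log^3n)$ samples and needs none of $L,\Delta,\sigma,p$.

**Theorem 1 (Guarantee for $\mathsf{NSELECT}$).** *Let Assumption 1 hold, let $R\le n\ell$, and let $\Delta/R\le\varepsilon\le\sqrt{L\Delta}$. Suppose one of the following holds, with smoothness required only on the ball of radius $\Delta/\varepsilon$ around $x^0$.*

*(i) **Smooth or generalized smooth case.** Assumption 4 holds and $\mathsf N_{\mathcal L}(\varepsilon)\le n$.*

*(ii) **Mean-square smooth case.** Assumption 3 holds, $p\ge2$, and $\mathsf N_{\mathsf{MSS}}(\varepsilon)\le n$.*

*Then the output of $\mathsf{NSELECT}(n,R)$ satisfies*
$$\mathbb E\|\nabla f(\widehat x)\|\le C\varepsilon+4\sigma(R)\,n^{-\beta}.$$

**Discussion on Theorem 1.** Appendix A contains the proof.

- *The score.* The usual analysis of validation loses $\sigma(R)n^{-\nu}$, which stops improving at $p=2$. Averaging the norms of batch means penalizes candidates whose noise is visible. What remains is the effect of events too rare to be seen, which gives the sharp exponent $\beta$ for every $p$.

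- *Curvature growth.* The last term involves no smoothness constant, and $f$ may be arbitrarily curved beyond distance $\Delta/\varepsilon$. Unknown curvature growth therefore carries no comparable price.

- *Comparison with $\mathsf{NSGDM}$.* Take $R=R_0n^{1/4}$ for any $R_0>0$. Under smoothness and $\mathsf{BG}$-0, the error for large $n$ is $C(LB^2\Delta^3/n)^{1/6}+O(n^{-1/4})$. The leading coefficient is the minimax one and vanishes when $B=0$. The corresponding coefficient in [25, Theorem 1] has order $\Delta/\gamma_0+(L+B)\gamma_0$, where $\gamma_0$ is a stepsize constant.

## 5 The Adaptation Frontier

For a class $\mathcal P$ with noise model $(\sigma,p)$, define
$$\mathcal E_{T,R}(\mathcal P)=\min\Big\{\sqrt{L\Delta},\ \varepsilon_T^\star(\mathcal P)+\frac\Delta R+\frac{\sigma(R)}{T^{\beta}}\Big\}.$$

**Theorem 2 (Complete class theorem).** *Fix $L,\Delta>0$ and $T\ge2$. Let $\mathcal P$ range over all the classes $\mathcal L(\sigma,p)$ and $\mathsf{MSS}(\sigma,p)$ of Section 3.*

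*(i) **Every algorithm has a radius.** For every algorithm $\mathcal A$ using $T$ samples, there is $R\in[\ell,T\ell]$ such that*
$$\operatorname{Risk}(\mathcal A,\mathcal P)\ge c\,\mathcal E_{T,R}(\mathcal P)\qquad\text{for all }\mathcal P.$$

*(ii) **Every radius is attained.** For every $R\in[\ell,T\ell]$,*
$$\operatorname{Risk}(\mathsf{NSELECT}(T,R),\mathcal P)\le C\,\mathcal E_{T,R}(\mathcal P)\qquad\text{for all }\mathcal P.$$

To read off exponents, take $L=\Delta=1$ and $\sigma(r)=(1+r)^q$, with $q\ge0$, and $q\le1$ under $\mathsf{MSS}$. Then $\varepsilon_T^\star$ has order $T^{-e^\star}$, where
$$e^\star=\frac1{2+(1+q)/\nu}\ \text{ on }\mathcal L,\qquad e^\star=\frac1{3+q}\ \text{ on }\mathsf{MSS},\qquad e^\star=\frac12\ \text{ on }\mathcal P_0.$$
A sequence of $T$-sample algorithms *attains exponent $e$* on a class if its risk there is at most $T^{-e+o(1)}$.

**Corollary 1 (All attainable exponents).** *Let $(\mathcal P_i)$ be any collection of these classes, with parameters $(q_i,p_i)$ for the noisy ones. Positive exponents $(e_i)$ are attainable simultaneously if and only if $e_i\le e_i^\star$ for all $i$ and*
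$$e_i+q_i\sup_je_j\le1-\frac1{p_i}\qquad\text{for every noisy class }\mathcal P_i.\tag{2}$$

**Discussion on Theorem 2.** The theorem and corollary are proved in Appendix B.

- *Variance reduction.* For $p=2$, keeping exponent $1/3$ under bounded variance leaves at most $1/6$ under $\mathsf{BG}$-0. Keeping $1/4$ under $\mathsf{BG}$-0 leaves at most $1/4$ even without noise. So the three exponents of the single $\mathsf{NSTORM}$ schedule in Table 1 are Pareto optimal.

- *Noise-adaptive methods.* Suppose a method has worst-case noiseless error $O(T^{-1/2})$, as AdaGrad-Norm does [27]. By Proposition 1 in Appendix B, its $\mathsf{BG}$-0 risk stays bounded away from zero for every fixed $B>0$. The hard instances are convex and one-dimensional.

- *Higher moments.* Taking $p>2$ does not change the tuned rates, but it does change which rates are compatible. Under smoothness, all three tuned exponents in Table 1 are compatible exactly when $\frac12+\frac16\le\beta$, that is, $p\ge3$. Under $\mathsf{MSS}$ the threshold is $p\ge4$. For the two stochastic $\mathsf{MSS}$ exponents alone it is $p\ge12/5$.

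- *The threshold $\sqrt2$.* Under smoothness with $p=2$, optimality at $q=0$ turns (2) into $\frac1{4+2q}+\frac q4\le\frac12$. This says $q^2\le2$.

- *Scope.* The lower bound concerns the point that the algorithm returns. It does not apply to the best visited point, which the algorithm may be unable to identify. It uses asymmetric noise, but it covers almost surely bounded noise through $p=\infty$.

## 6 Viable Noise Assumptions

We now drop uniformity and allow convergence to be arbitrarily slow on each instance. An *anytime algorithm* reports a point $\widehat x_t$ after every round $t$. A *noise assumption* is a nonempty family $\mathcal S$ of noise models. An instance *obeys* $\mathcal S$ if it satisfies Assumption 1 with model $(A(1+\sigma),p)$, for some $(\sigma,p)\in\mathcal S$ and $A<\infty$. Objectives remain bounded below, with no common bound on the gap.

**Theorem 3 (Characterization of viability).** *The following are equivalent.*

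*(i) Some anytime algorithm has $\nabla f(\widehat x_t)\to0$ in probability on every instance in $\mathbb R^2$ that obeys $\mathcal S$ and has Lipschitz gradient.*

*(ii) There is a nondecreasing $\bar\sigma:[0,\infty)\to[1,\infty)$ such that $\sigma(r)=O(\bar\sigma(r))$ as $r\to\infty$ for every $(\sigma,p)\in\mathcal S$.*

*(iii) Some anytime algorithm has $\mathbb E\|\nabla f(\widehat x_t)\|\to0$ on every instance, in any dimension, that obeys $\mathcal S$ and has locally Lipschitz gradient.*

**Theorem 4 (The trade-off on a fixed instance).** *Suppose an anytime algorithm keeps $t^\rho\|\nabla f(\widehat x_t)\|$ bounded in probability on every instance in $\mathbb R^2$ with Lipschitz gradient and uniformly bounded noise. Let $0<\rho'<\rho$, $q>0$ and $p\in(1,\infty]$. Then there is an instance in $\mathbb R^2$, with Lipschitz gradient and noise model $(60(1+r)^q,p)$, on which*
$$\mathbb P\Big(\|\nabla f(\widehat x_t)\|\ge\tfrac12\min\{1,t^{q\rho'-\beta}\}\Big)\ge0.3\qquad\text{for infinitely many }t.$$

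**Discussion on Theorems 3 and 4.** Both are proved in Appendix C.

- *No assumption is weakest.* Call $\mathcal S$ viable if it satisfies the conditions of Theorem 3. Adding the model $((1+r)\bar\sigma(r),2)$ preserves viability and admits new instances. In particular, one algorithm handles all polynomial and exponential growth.

- *Some assumption is needed.* No function dominates all growth rates, so locally bounded variance is not viable. The counterexample has an unattained infimum, as in separable logistic regression.

## 7 Conclusion

Up to logarithmic factors, the best guarantees available under unknown noise growth are determined by one number: how far from the initialization the algorithm is willing to place its output. Normalized methods, combined with a suitable selection rule, attain all of them.

We have not determined the smallest possible overhead in Theorem 2(ii), nor the full frontier under the expected generalized smoothness of [9]. That class contains $\mathsf{MSS}$, so (2) remains necessary. It already shows that the rates $\varepsilon^{-3}$ and $\varepsilon^{-(4+\alpha)}$ of [25] cannot come from one algorithm for any $\alpha\in(0,1]$.

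## Appendix A. Proofs for Normalized Methods

In Appendices A and B we replace $f(x;\xi)$ by $f(x^0+\ell x;\xi)/\Delta$. This divides lengths by $\ell$ and gradients by $\sqrt{L\Delta}$. We may therefore assume $x^0=0$ and $L=\Delta=\ell=1$.

### A.1 Auxiliary inequalities

We use two standard results.

**Von Bahr–Esseen inequality** ([26], in its Euclidean form). For martingale differences $X_i\in\mathbb R^d$ and $1<p'\le2$, we have $\mathbb E\|\sum X_i\|^{p'}\le2\sum\mathbb E\|X_i\|^{p'}$.

Take $p'=\min\{p,2\}$. If martingale differences satisfy $\|\zeta_i\|_p\le s$, and deterministic weights $w_i\in[0,\eta]$ sum to one, this gives
$$\mathbb E\Big\|\sum w_i\zeta_i\Big\|\le2s\eta^\nu.\tag{3}$$

**Feige's inequality** [15]. If $W_i\ge0$ are independent and $\mathbb EW_i\le m$ for some $m>0$, then $\mathbb P(\sum W_i<\sum\mathbb EW_i+m)\ge1/13$.

### A.2 A single run

**Lemma 1.** *Consider a run with radius $r$ and weight $\eta\in[1/n,1]$. Let $s\ge\sigma(r)$, and let $\bar g$ be the expected gradient norm at its output. Smoothness is required only on the ball of radius $r$.*

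*(i) For $\mathsf{NSGDM}$, under Assumption 4 and $\gamma/\eta\le1/5$, we have $\bar g\le2/r+8s\eta^\nu+5\gamma/\eta$.*

*(ii) For $\mathsf{NSTORM}$, under Assumption 3 and $p\ge2$, we have $\bar g\le1/r+4s\sqrt\eta+\frac52\gamma/\sqrt\eta$.*

*Proof.* The points $x^0,\dots,x^n$ lie in the ball, so $\bar g<\infty$. Put $E_k=v^k-\nabla f(x^k)$ and $\bar e=\frac1n\sum_{k<n}\mathbb E\|E_k\|$. We have
$$\langle\nabla f(x^k),v^k/\|v^k\|\rangle\ge\|v^k\|-\|E_k\|\ge\|\nabla f(x^k)\|-2\|E_k\|.$$
In case (i), $\gamma\le1$. Integrating Assumption 4 along each step, summing, and dividing by $n\gamma=r$ gives
$$\bar g\le1/r+2\bar e+\tfrac\gamma2(1+\bar g).\tag{4}$$
In case (ii), $f$ is $1$-smooth on the ball, so (4) holds with last term $\gamma/2$.

For $\mathsf{NSGDM}$,
$$E_{k+1}=(1-\eta)E_k+(1-\eta)\big(\nabla f(x^k)-\nabla f(x^{k+1})\big)+\eta\zeta_{k+1},$$
where $\zeta_{k+1}$ is the fresh noise at $x^{k+1}$. Unroll this recursion. The noise terms, including the $n$ initial ones, have weights at most $\eta$ that sum to one. By (3) and Assumption 4,
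$$\bar e\le2s\eta^\nu+(\gamma/\eta)(1+\bar g).$$
Substitute this into (4). The coefficient of $\bar g$ on the right is at most $5\gamma/(2\eta)\le1/2$, which proves (i).

For $\mathsf{NSTORM}$, $E_{k+1}=(1-\eta)E_k+Z_{k+1}+\eta\zeta_{k+1}$. Now $\zeta_{k+1}$ is the fresh noise at $x^k$, and $Z_{k+1}$ is the centered difference of the two sampled gradients. The $Z_k$ are martingale differences with $\|Z_k\|_2\le\gamma$. Orthogonality and (3) give $\bar e\le2s\sqrt\eta+\gamma/\sqrt\eta$, which proves (ii). ∎

### A.3 Selection

**Lemma 2.** *Apply steps 2 and 3 of $\mathsf{NSELECT}$ to any $J$ fixed points $y_j$ in the ball of radius $R$. Under Assumption 1,*
$$\mathbb E\|\nabla f(\widehat x)\|\le26\min_j\big(\|\nabla f(y_j)\|+2\sigma(\|y_j\|)n^{-\nu}\big)+4\sigma(R)n^{-\beta}.$$

*Proof.* Put $s=\sigma(R)$ and $\tau=sn^{-\beta}$. The case $s=0$ is immediate. Fix a candidate $y$ with gradient $\mu$, and call batch $i$ *good* if $\|\bar g_i\|\ge\|\mu\|-3\tau$.

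**Step 1: each batch is good with probability at least $1/13$.** We may assume $\mu\ne0$. Let $X_1,\dots,X_n$ be the components of the batch's noise vectors along $\mu/\|\mu\|$, and put $h=sn^{1/p}=n\tau$. For finite $p$,
$$\mathbb E(X_1-h)_+\le s^p/h^{p-1}=h/n.$$
For $p=\infty$ the left side is zero. Hence the variables $W_k=(h-X_k)_+$ have mean at most $h+h/n\le2h$. By Feige's inequality, $\sum W_k<nh+3h$ with probability at least $1/13$. On this event $\sum X_k\ge nh-\sum W_k>-3h$, so the batch is good.

**Step 2: underestimation is rare.** Define
$$D(y)=\big(\|\mu\|-26\operatorname{score}(y)-3\tau\big)_+.$$
This vanishes if at least $b/26$ batches are good. In all cases,
$$D(y)\le(\|\mu\|-\operatorname{score}(y))_+\le\frac1b\sum_i\|\bar g_i-\mu\|.$$
Let $Y_i$ count the good batches other than batch $i$. It is independent of $\bar g_i$. Markov's inequality for $2^{-Y_i}$ gives
$$\mathbb P(Y_i<b/26)\le2^{b/26}(25/26)^{b-1}\le2e^{-b/85}\le\frac1{Jn}.$$
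Therefore
$$\mathbb ED(y)\le\frac1b\sum_i\mathbb P(Y_i<b/26)\,\mathbb E\|\bar g_i-\mu\|\le\frac{s}{Jn}\le\frac\tau J.$$

**Step 3: comparison.** For every $j$, the selection rule implies
$$\|\nabla f(\widehat x)\|\le26\operatorname{score}(y_j)+3\tau+\sum_{k=1}^JD(y_k).$$
Take expectations, and bound the expected score using (3) with $\eta=1/n$. ∎

### A.4 Proof of Theorem 1

Put $s=\sigma(1/\varepsilon)$ and $M=M(\varepsilon)$. In either case $1\le M\le n$. Since $1\le1/\varepsilon\le R\le n$, the grid contains a pair with
$$\frac1{20\varepsilon}<r\le\frac1{10\varepsilon},\qquad \frac1{2M}<\eta\le\frac1M.$$
For this pair, $sn^{-\nu}\le s\eta^\nu\le\varepsilon$.

In case (i), $M\le n\varepsilon^2$, so $\gamma/\eta\le2rM/n\le\varepsilon/5$. In case (ii), $\sqrt M\le n\varepsilon^2$, so $\gamma/\sqrt\eta\le\varepsilon/5$. By Lemma 1, the corresponding candidate has expected gradient norm at most $49\varepsilon$. Apply Lemma 2 conditionally on the candidates and take expectations. The theorem follows with $C=26\cdot51$. ∎

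## Appendix B. Proofs for the Adaptation Frontier

### B.1 The cost of accuracy on noiseless problems

**Proposition 1.** *Let $R\ge\ell$. If a $T$-sample algorithm has $\operatorname{Risk}(\mathcal A,\mathcal P_0)\le\Delta/(16R)$, then for every class $\mathcal P$,*
$$\operatorname{Risk}(\mathcal A,\mathcal P)\ge\tfrac1{32}\min\{\sqrt{L\Delta},\ \sigma(R)T^{-\beta}\}.$$

*Proof.* Assume $\sigma(R)>0$, and write $[t]=\min\{1,\max\{0,t\}\}$. Define $f_0:\mathbb R\to\mathbb R$ by $f_0(0)=0$ and
$$f_0'(x)=\tfrac14\min\{x,0\}-\frac{[3-x/R]}{8R}.$$
This function is convex and $\frac14$-smooth. It is at least $-3/8$ for $x\ge0$ and at least $x^2/8$ for $x\le0$. So, with exact gradients, it belongs to $\mathcal P_0$. Since $|f_0'|\ge1/(8R)$ on $(-\infty,2R]$, Markov's inequality gives $\mathbb P_0(\widehat x>2R)\ge1/2$.

Set
$$w_0=\frac{\sigma(0)}{\sigma(R)},\qquad w(x)=w_0+(1-w_0)[x/R-1],\qquad a=\tfrac14\min\{1,\sigma(R)T^{-\beta}\}.$$
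Let $\xi=2T$ with probability $1/(2T)$ and $\xi=0$ otherwise. Define
$$f_1(x;\xi)=f_0(x)+a\xi\int_0^xw(t)\,dt.$$
We check that this instance belongs to $\mathcal P$.

- The mean $f_1$ is $\frac12$-smooth. It is at least $-3/8$ for $x\ge0$, and at least $x^2/8-|x|/4\ge-1/8$ for $x\le0$.
- Since $\|\xi-1\|_p\le(2T)^\beta+1\le4T^\beta$, the noise has $L^p$ norm at most $\sigma(R)w(x)\le\sigma(|x|)$.
- For an $\mathsf{MSS}$ class, $\beta\ge1/2$ and $\sigma(R)-\sigma(0)\le R$. The mean-square smoothness constant is then at most $\frac14+a\sqrt{2T}(1-w_0)/R\le\frac14+\frac{\sqrt2}4<1$.

With probability at least $1/2$, all $T$ samples equal zero and the algorithm behaves as on $f_0$. Also $f_1'-f_0'=a$ on $[2R,\infty)$. Hence
$$\mathbb E_0|f_0'(\widehat x)|+\mathbb E_1|f_1'(\widehat x)|\ge\tfrac12\,\mathbb E_0\big[|f_0'(\widehat x)|+|f_1'(\widehat x)|\big]\ge a/4.$$
Both instances lie in $\mathcal P$, so the risk is at least $a/8$. ∎

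### B.2 The lower bound for a known noise model

**Proposition 2.** *Every $T$-sample algorithm has $\operatorname{Risk}(\mathcal A,\mathcal P)\ge c\,\varepsilon_T^\star(\mathcal P)$ on every class $\mathcal P$.*

*Proof.* Put $a=\varepsilon_T^\star/400$, $s=\sigma(1/a)$ and $M=M(a)$. The definitions give $\mathsf N(\varepsilon/A)\ge A^2\mathsf N(\varepsilon)$ for $A\ge1$, and $\mathsf N(\varepsilon_T^\star/2)>T$. Thus $\mathsf N(a)\ge40000\,T$. We show that the risk is at least $ca$.

**Step 1: $\mathsf{MSS}$ classes with $s>2/a$.** Here $\sigma(0)\ge s-1/a\ge s/2$ and $\mathsf N(a)=s^2/a^2$. Take $f(x;\xi)=x^2/2-s\xi x/4$, where $\xi\in\{-1,1\}$ has mean $a/s$ or $-a/s$. Both instances belong to $\mathcal P$, and their gradients differ by $a/2$ everywhere.

The Kullback–Leibler divergence between their $T$-sample laws is at most $4Ta^2/s^2\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. So the two expected errors sum to at least $a/4$. From now on we exclude this case.

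**Step 2: parameters.** Let $m=\max\{1,\lfloor M/4\rfloor\}$, so that $m\ge M/8$. Put $\lambda=a$ for a smooth class and $\lambda=a\sqrt m$ for an $\mathsf{MSS}$ class. In the latter case $\sqrt M\le2/a^2$. In both cases $a\le\lambda\le1/a$, and $K=\lfloor1/(a\lambda)\rfloor$ satisfies
$$Km\ge\mathsf N(a)/16\ge2500\,T.\tag{5}$$

Let $D$ be a large multiple of $m$. Draw $\theta_1,\dots,\theta_K$ independently and uniformly from $\{\pm D^{-1/2}\}^D$. These vectors specify the instance. An oracle sample is a diagonal $D\times D$ matrix $\Xi$, chosen as follows.

- If $p\ge2$, split the coordinates into $m$ equal groups. Let $\Xi$ be $m$ times the projection onto a uniformly random group.
- If $p<2$, let $\Xi=mI$ with probability $1/m$, and $\Xi=0$ otherwise.

In both cases $\mathbb E\Xi=I$, and $\Xi$ has $D/m$ nonzero entries on average. The quantity $\Lambda=\|(I-\Xi)\theta_j\|$ does not depend on $\theta_j$ and satisfies $\|\Lambda\|_p\le2m^\nu$. It vanishes when $m=1$.

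**Step 3: the chain.** Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\chi'\le2$. Since $\chi\ge0$ and $\chi''$ is bounded, $\chi'^2\le C\chi$.

The map $\pi(y)=\chi(3-\|y\|)\,y$ is the identity for $\|y\|\le2$, and $\|\pi(y)\|\le3$ everywhere. Its first two derivatives are bounded independently of $D$. For $y=(y_1,\dots,y_K)\in(\mathbb R^D)^K$, define
$$z_j=\langle\theta_j,\pi(y_j)\rangle,\qquad \psi_0=1,\qquad \psi_j=\chi(4z_j-1),\qquad S_j=\sum_{i=j}^K\psi_i,$$
$$H=-\sum_{j=1}^K\psi_{j-1}(3+z_j),\qquad Q_\Xi=\sum_{j=1}^Ke^{-S_j}\psi_{j-1}\langle(I-\Xi)\theta_j,\pi(y_j)\rangle.$$
Then $\mathbb EQ_\Xi=0$ and $-6K\le H\le0$. Each block of $\nabla H$ has norm at most a universal $C_0\ge1$. The Hessian of $H$ is block tridiagonal with bounded blocks, so $\|\nabla^2H\|\le C$. We claim that
$$|Q_\Xi|+\|\nabla Q_\Xi\|+\|\nabla^2Q_\Xi\|\le C\Lambda.\tag{6}$$

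Differentiate along a unit vector with block norms $t_j$, and put $t_0=0$. Then $|\psi_j'|\le C\sqrt{\psi_j}\,t_j$ and $|\psi_j''|\le Ct_j^2$. It follows that $|S_j'|\le C\sqrt{S_j}$ and $|S_j''|\le C$. Thus $e^{-S_j}$ and its first two derivatives are bounded by $Ce^{-S_j/2}$.

The rest of the $j$th summand, and its first two derivatives, are bounded by $C\Lambda(\psi_{j-1}+t_{j-1}^2+t_j^2)$. We have $\sum t_j^2=1$. Since $\psi_{j-1}=S_{j-1}-S_j\le1$, we also have
$$\sum_j\psi_{j-1}e^{-S_j/2}\le e^{1/2}\int_0^\infty e^{-t/2}\,dt.$$
The product rule now gives (6).

**Step 4: the instance.** Let $P(y)=C_0\sum_j(\|y_j\|-1)_+^2$. Define $U$ by $U(0)=0$ and $U'(u)=-a\chi(3-au)$. For a small universal $\kappa>0$, set
$$f(u,y;\Xi)=\kappa U(u)+\kappa a\lambda\big[\chi(au-1)\,(H+Q_\Xi)(y/\lambda)+P(y/\lambda)\big].$$
The mean satisfies $f(0)=0$ and $f\ge-9\kappa$. Its gradient is Lipschitz with constant at most
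$$C\kappa\big(a^2+a^3\lambda K+a^2\sqrt K+a/\lambda\big)\le C\kappa.$$

The noise vanishes for $u\le1/a$. By (6) and $a\lambda\le1$, it is bounded by $C\kappa a\Lambda$ and is Lipschitz with constant $C\kappa a\Lambda/\lambda$. If $m=1$ there is no noise, and otherwise $am^\nu\le s$. For an $\mathsf{MSS}$ class, $a\|\Lambda\|_2/\lambda\le2$. Hence the instance belongs to $\mathcal P$ once $\kappa$ is small enough.

**Step 5: an unfinished chain has a large gradient.** We claim that
$$z_K(y/\lambda)\le1/4\quad\Longrightarrow\quad\|\nabla f(u,y)\|\ge\kappa a/2.\tag{7}$$
If $u\le2/a$, then $H\le0$ gives $\partial_uf\le-\kappa a$. Otherwise $\nabla_yf=\kappa a\nabla(H+P)(y/\lambda)$.

Rename $y/\lambda$ as $y$, and let $j$ be the first index with $z_j<1/2$. Then $\psi_{j-1}=1$. If $\|y_j\|>2$, block $j$ of $\nabla(H+P)$ has norm at least $2C_0-C_0\ge1$.

If $\|y_j\|\le2$, that block equals $-c_1\theta_j+c_2y_j$ with $c_1\ge1$ and $c_2\ge0$. Either $c_2=0$, or $\|y_j\|>1$ and the angle between $\theta_j$ and $y_j$ exceeds $60^\circ$. In both cases the block has norm at least $\sqrt3/2$. This proves (7).

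**Step 6: the chain remains unfinished.** We disclose coordinates of the $\theta_j$ using a pointer that starts at $j_1=1$. In round $t$, disclose the coordinates of $\theta_{j_t}$ on which $\Xi_t$ is nonzero. If more than $D/576$ of its coordinates are then known, disclose the rest and advance the pointer. Stop if the pointer passes $K$.

This schedule depends only on the matrices $\Xi_t$. The expected number of advances is at most $576T/m$. By (5) and Markov's inequality, $j_{T+1}\le K$ with probability at least $3/4$. Condition on such matrices and on the algorithm's internal randomness.

Consider a modified run in which round $t$ is answered with $\psi_j$ replaced by $0$ for all $j\ge j_t$. In $H+Q_{\Xi_t}$, the summands after $j_t$ vanish, and summand $j_t$ becomes
$$-\psi_{j_t-1}\big(3+\langle\Xi_t\theta_{j_t},\pi(y_{j_t})\rangle\big).$$
So the answers use only disclosed coordinates. The queries in round $t$ therefore depend only on coordinates disclosed earlier. The same holds for the output, which we treat as round $T+1$.

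Fix such a point and an index $j\ge j_t$. The disclosed coordinates contribute at most $3/\sqrt{576}=1/8$ to $z_j$. By Hoeffding's inequality, the others contribute more than $1/8$ with probability at most $e^{-D/1152}$.

Choose $D$ so that $(2T+1)Ke^{-D/1152}\le1/4$. With conditional probability at least $3/4$, all these $z_j$ are at most $1/4$. The corresponding $\psi_j$ then vanish together with their gradients, so by induction the modified run is the true run. Its output satisfies the hypothesis of (7).

The error is thus at least $\kappa a/2$ with probability at least $9/16$. Averaging over the $\theta_j$ yields a fixed instance with expected error at least $\kappa a/4$. ∎

### B.3 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* (i) Let $\delta=\operatorname{Risk}(\mathcal A,\mathcal P_0)$. The risk on every class is at least $\delta$. If $\delta>1/16$, take $R=1$ and use $\mathcal E_{T,R}\le1$.

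Otherwise take $R=\min\{T,1/(16\delta)\}$, which does not depend on $\mathcal P$. Proposition 2 gives $\delta\ge cT^{-1/2}$, so $\delta\ge c/R$. Since $\delta\le1/(16R)$, Proposition 1 applies. Together with Proposition 2, this gives
$$\operatorname{Risk}(\mathcal A,\mathcal P)\ge c\max\big\{\varepsilon_T^\star(\mathcal P),\ 1/R,\ \min\{1,\sigma(R)T^{-\beta}\}\big\}\ge\tfrac c3\,\mathcal E_{T,R}(\mathcal P).$$

(ii) If $\varepsilon_T^\star=1$, the claim holds because the risk is at most $1$. Otherwise $\varepsilon=\min\{1,\max\{2\varepsilon_T^\star,1/R\}\}$ satisfies $\mathsf N(\varepsilon)\le T$. Apply Theorem 1 with $n=T$. ∎

*Proof of Corollary 1.* Suppose the exponents are attained, and let $R_T$ be the radii from Theorem 2(i). Each risk tends to zero, so the truncation in $\mathcal E_{T,R_T}$ is eventually inactive. The first term gives $e_i\le e_i^\star$. The second gives $R_T\ge T^{e_j-o(1)}$ for every $j$. The third then gives $q_ie_j-(1-1/p_i)\le-e_i$, which is (2).

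Conversely, let $\rho=\sup_je_j\le1/2$. Run $\mathsf{NSELECT}(n,n^\rho)$ with $n=\lfloor cT/\log^3T\rfloor$. It uses at most $T$ samples, and Theorem 2(ii) bounds its risk on $\mathcal P_i$ by $O(n^{-e_i})$. ∎

## Appendix C. Proofs for Viable Noise Assumptions

### C.1 A diagonal construction

Work in $\mathbb R^2$ with $x^0=0$. Let $h(t)=\sqrt{1+t^2}$, and let $V$ have derivative
$$V'(u)=-\frac1{(e+u_+)\ln^2(e+u_+)}.$$
Then $V$ is bounded below, $V'$ is Lipschitz, and $|V'|$ is positive and nonincreasing.

Fix a sequence $\delta_t\in(0,1]$. A *patch* consists of positive integers $a,b,t$ with $b\ge a+2$, and a sign $\varsigma$. Consider a finite or infinite list of patches whose intervals $[a,b]$ are disjoint and increasing. With $\chi$ as in Appendix B.2, define
$$\phi(u)=\varsigma\delta_t\,\chi(u-a)\chi(b-u)$$
on each interval, and $\phi=0$ elsewhere. Put
$$f(u,y)=V(u)+h(y-\phi(u)),\qquad f_\emptyset(u,y)=V(u)+h(y).$$
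Every such $f$ is bounded below and has Lipschitz gradient. Since $|\phi'|\le2$,
$$|V'(u)|=|\partial_uf+\phi'(u)\,\partial_yf|\le3\|\nabla f(u,y)\|.\tag{8}$$

Let $\xi$ be uniform on $[0,1]$. On the strip $a\le u\le b$ of a patch, define the sample loss as
$$f(\cdot\,;\xi)=f_\emptyset+10t\,\mathbf 1\{\xi\le1/(10t)\}\,(f-f_\emptyset).$$
Elsewhere define it as $f_\emptyset$. This loss is continuously differentiable, and its gradient is unbiased.

On a strip, $\|\nabla f-\nabla f_\emptyset\|\le3\delta_t$. So the noise there has $L^p$ norm at most
$$3\delta_t\big((10t)^\beta+1\big)\le60\,\delta_tt^\beta.\tag{9}$$
In particular, a finite list gives uniformly bounded noise. Write $\widehat x_t=(\widehat u_t,\widehat y_t)$ for the reports of a given anytime algorithm, and $\mathbb P_I$ for their law under the list $I$.

**Lemma 3.** *Fix $(\sigma,p)$. Suppose that for every finite list $I$ and every $k$, there are integers $t,a\ge k$ with*
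$$\sigma(a)\ge\delta_tt^\beta,\qquad \mathbb P_I(\widehat u_t\ge a+1)\ge0.9.$$
*Then some infinite list has noise model $(60\sigma,p)$ and satisfies $\mathbb P(\|\nabla f(\widehat x_t)\|\ge\delta_t/2)\ge0.3$ for infinitely many $t$.*

*Proof.* Start with the empty list. Given a finite list $I$, choose $t$ and $a$ as in the hypothesis, larger than all earlier times and endpoints. Choose $b\ge a+2$ so large that, with $\mathbb P_I$-probability at least $0.9$, both $\widehat x_t$ and all queries in the first $t$ rounds have $u\le b-1$.

With probability at least $0.8$, this holds together with $\widehat u_t\ge a+1$. Hence there is a sign $\varsigma$ such that both hold, and $\varsigma\widehat y_t\le0$, on an event $F$ of probability at least $0.4$. Append the patch $(a,b,t,\varsigma)$ and repeat. By (9), the resulting infinite list has noise model $(60\sigma,p)$.

Fix one stage. Run the algorithm on $I$ and on the infinite list with the same samples and internal randomness. With probability at least $0.9$, none of the first $t$ samples is at most $1/(10t)$. The sample losses then agree on $\{u<b\}$.

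If $F$ also occurs, the two runs agree through round $t$. At their common output, $\phi(\widehat u_t)=\varsigma\delta_t$ and $|\partial_yf|\ge h'(\delta_t)\ge\delta_t/2$. This has probability at least $0.3$. ∎

### C.2 Proof of Theorem 3

The implication (iii) ⇒ (i) is immediate.

**(i) ⇒ (ii).** Take $\delta_t\equiv1$. The finite lists are countable, so enumerate them as $I_1,I_2,\dots$. Each obeys $\mathcal S$. By (i) and (8), $\widehat u_t\to\infty$ in probability under each of them.

For positive integers $m,a$, choose a time $t=t(m,a)\ge a$ with $\mathbb P_{I_m}(\widehat u_t\ge a+1)\ge0.9$. Define
$$\bar\sigma(r)=\max\{t(m,a):1\le m,a\le r+1\}.$$

Suppose some $(\sigma,p)\in\mathcal S$ has $\sigma(r)>\bar\sigma(r)$ for arbitrarily large $r$. Fix $m$, take such an $r\ge m$, and put $a=\lceil r\rceil$. Then
$$\sigma(a)\ge\sigma(r)>t(m,a)\ge t(m,a)^\beta.$$
Lemma 3 now gives an instance that obeys $\mathcal S$ and on which the algorithm does not converge. This contradicts (i), so (ii) holds.

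**(ii) ⇒ (iii).** Let $R_n$ be the largest positive integer $k\le\sqrt n$ with $\bar\sigma(k)\le\ln n$, or $1$ if there is none. Then $R_n\to\infty$. Run $\mathsf{NSELECT}(n,R_n)$ for $n=2,4,8,\dots$, and always report the latest completed output.

Fix an instance with noise model $(A(1+\sigma),p)$, and fix $\varepsilon>0$. Let $\Delta>0$ bound its gap. Let $L\ge\varepsilon^2/\Delta$ be a Lipschitz constant for $\nabla f$ on the ball of radius $\Delta/\varepsilon$. For all large $n$, the hypotheses of Theorem 1(i) hold, and the expected error is at most
$$C\varepsilon+4A(1+\sigma(R_n))\,n^{-\beta}=C\varepsilon+O(n^{-\beta}\ln n).$$
Let $n\to\infty$ and then $\varepsilon\to0$. ∎

### C.3 Proof of Theorem 4

Take $\sigma(r)=(1+r)^q$, $\delta_t=\min\{1,t^{q\rho'-\beta}\}$ and $a_t=\lceil t^{\rho'}\rceil$. Then $\sigma(a_t)\ge\delta_tt^\beta$.

Since $\rho'<\rho$, we have $t^\rho|V'(a_t+1)|\to\infty$. For every finite list $I$, inequality (8) and the hypothesis give
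$$\mathbb P_I(\widehat u_t<a_t+1)\le\mathbb P_I\big(3\|\nabla f(\widehat x_t)\|\ge|V'(a_t+1)|\big)\longrightarrow0.$$
Lemma 3 therefore applies and proves the theorem. ∎
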